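# RISK-AVERSE ONLINE LEARNING WITH MANY ARMS: THE ASYMPTOTIC FRONTIER BETWEEN REGRET AND VARIANCE OF TOTAL REWARD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much expected reward a bandit player with many arms must give up to make the total reward predictable. The $K$ arms are 1-sub-Gaussian with means in $[-1,1]$, the horizon $T\ge K\log^4K$ is known, and both regret and variance are taken in the worst case. Suppose the variance of the total reward may not exceed $V$, where $CT\log^{20}K\le V=o(KT)$ and $C$ is an absolute constant. We show that the smallest attainable regret is $(1+o(1))\sqrt{2KT\log(KT/V)}$. One family of index policies attains this frontier and its analogue for every absolute central moment of fixed order $p\ge1$. We also obtain the sharp minimax regret under the mean-variance of total reward, as $K\to\infty$, for risk tolerance $K^\alpha\sqrt{T/K}$ with $0<\alpha<1$.

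***Index Terms*—** Multi-armed bandit, risk-aversion, mean-variance, efficient frontier, minimax regret.

## 1. INTRODUCTION

### 1.1. The Classic MAB Problem

A player facing a multi-armed bandit (MAB) selects one of $K$ arms in each of $T$ rounds and sees only the reward of that arm. The usual yardstick is regret, the amount by which the expected total reward falls short of that of the best arm. Its minimax order is $\sqrt{KT}$ [1, 2]. This does not tell the player how closely a single run will match its expectation.

### 1.2. Risk-averse MAB

Vakili and Zhao [3] proposed to judge a policy by the mean-variance [4] of its total reward. They argued that learning and risk-aversion conflict, since a policy that reacts to noisy observations passes the noise on to its outcome. We quantify this conflict by computing the efficient frontier: the least worst-case regret among policies whose total reward has variance at most $V$ on every instance.

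For 1-sub-Gaussian arms with means in $[-1,1]$, a known horizon $T\ge K\log^4K$, and $CT\log^{20}K\le V=o(KT)$, this least regret is

$$(1+o(1))\sqrt{2KT\log\frac{KT}{V}}. \tag{1}$$

Our bounds have three consequences for large $K$.

- Every policy with regret $O(\sqrt{KT})$ has variance $\Omega(KT)$ on some instance. Always playing one arm gives variance at most $T$.
- Regret $\sqrt{2KT\log K}$ suffices for variance $O(T\log^{20}K)$. If 2 is replaced by a smaller constant, the worst-case variance exceeds $T$ by a power of $K$.
- More exploration alone does not reach the frontier. For $T\ge K^2$, UCB with bonus $\beta/\sqrt n$ has worst-case variance $\Omega(TK^{1/3})$ for every $\beta$ between $2\sqrt{\log T}$ and a small multiple of $\sqrt{T/K}$.

Learning creates variance in two ways. First, a policy with regret $R$ must, on some instance, overlook a good arm with probability about $e^{-R^2/(2KT)}$ or more. Second, ordinary noise shifts plays between arms whose means differ by about $R/T$. The main work is to suppress the second effect, up to logarithmic factors, while keeping the best exponent in the first.

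### 1.3. Related Work

Mean-variance bandits were studied in [3, 5, 6], mostly with risk measured by the spread of the observed rewards. For the total reward, [3] states a linear lower bound on mean-variance regret without proof, and the later paper [7] describes lower bounds for that model as open. We do not use the results of [3].

Tails of the regret are studied in [8–12]. Our general lower bound adapts the change of measure behind the high-probability lower bounds of [9] and [10, Ch. 17], keeping the exact exponent. The upper bounds in that literature confine the total reward to a window of width at least $\sqrt{KT}$, whereas we need concentration on a scale close to $\sqrt T$.

Chen and Lu [13] established a trade-off between regret and the variability of the number of plays of an arm, and Wang, Ye and Zhong [14] continued that study. Moving plays among equally good arms leaves the total reward unaffected, so that trade-off differs from ours. Our lower bound for UCB shares with [13] the idea that sensitivity to the means forces variability.

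Bonuses proportional to $1/n$ appear in [15] and, with a numerator growing roughly as $\sqrt T$, in [12]. The logarithmic term in our index plays the role of the entropy regularizer behind exponential weights [1]. Describing an index policy through level crossings is classical [16].

## 2. PRELIMINARIES

The $s$-th play of arm $i$ yields $X_i(s)=\mu_i+\varepsilon_i(s)$. Rewards are independent across arms and i.i.d. within each arm. A policy $\pi$ may be randomized and may depend on $K$ and $T$.

### 2.1. Notations and Assumptions

Let $\mathcal C$ be the class of instances with $\mu_i\in[-1,1]$ and $\mathbb E e^{x\varepsilon_i(s)}\le e^{x^2/2}$ for all real $x$. Let $*$ denote an arm of largest mean, and let $\Gamma_i=\mu_*-\mu_i$. We write $\tau_i(t)$ for the number of plays of arm $i$ up to time $t$, and $S_T$ for the total reward. For $p\ge1$, the worst-case regret and risk of $\pi$ are

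$$R_\pi=\sup_{\mathcal C}\,(T\mu_*-\mathbb ES_T),\qquad D_{\pi,p}=\sup_{\mathcal C}\|S_T-\mathbb ES_T\|_p. \tag{2}$$

Thus $D_{\pi,2}^2$ is the worst-case variance. Put

$$\ell=\log K,\qquad n_0=T/K,\qquad \theta=\sqrt{K/T}.$$

Throughout, $T\ge K\ell^4$ and $K$ exceeds a sufficiently large absolute constant. Since $\log T=\ell+\log n_0$, it follows that

$$\theta\le\ell^{-2},\qquad n_0\ge\tfrac12\ell^3\log T. \tag{3}$$

The letters $c,C$ denote positive absolute constants that may change from line to line. The constants $C_p,C_q$ depend only on their subscripts.

### 2.2. Concentration of Partial Sums

**Lemma 1** *Let $M_n$ be the sum of the first $n$ noise variables of an arm. For $x,y,k>0$,*

$$\mathbb P[\exists n: M_n\ge x+yn]\le e^{-2xy}, \tag{4}$$

$$\mathbb P[\exists n\le k: M_n\ge x]\le e^{-x^2/(2k)},\qquad \mathbb P[\exists n\ge k: M_n\ge yn]\le e^{-ky^2/2}. \tag{5}$$

*The same holds for $-M_n$. If $\nu$ is a random positive integer such that $\nu>n$ implies $M_n\ge yn-x$, then for $q\ge1$,*

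$$\|\nu\|_q\le C_q(1+x/y+y^{-2}). \tag{6}$$

*Proof.* Ville's inequality for the supermartingale $\exp(2yM_n-2y^2n)$ gives (4). Applying (4) to the lines $x/2+xn/(2k)$ and $yk/2+yn/2$ gives (5). For (6), note that $\mathbb P[\nu>n]\le e^{-ny^2/8}$ when $n\ge2x/y$. ∎

We also use the Marcinkiewicz–Zygmund inequality in the following form. For independent centered $Y_i$ and $q\ge2$,

$$\Big\|\sum_iY_i\Big\|_q\le C_q\Big(\sum_i\|Y_i\|_q^2\Big)^{1/2}. \tag{7}$$

### 2.3. Index Policies

An index policy gives arm $i$, after $n$ plays, an index $I_i(n)$ that depends only on that arm's own rewards and randomization, with $I_i(0)=\infty$. It always plays an arm of largest index.

**Lemma 2** *Fix a level $\lambda$ and let $\nu_i=\inf\{n\ge1:I_i(n)<\lambda\}$. If $\sum_i\nu_i\ge T$, then $\tau_i(T)\le\nu_i$ for all $i$. If $\sum_i\nu_i\le T$, then $\tau_i(T)\ge\nu_i$ for all $i$.*

*Proof.* An arm $i$ with exactly $\nu_i$ plays has index below $\lambda$. An arm $j$ with fewer than $\nu_j$ plays has index at least $\lambda$. Hence no arm $i$ exceeds $\nu_i$ plays until every arm $j$ has reached $\nu_j$ plays. ∎

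## 3. THE EFFICIENT FRONTIER

Define $R_p^*(D)=\inf\{R_\pi:D_{\pi,p}\le D\}$. The following theorem is our main result.

**Theorem 1** *For every $p\ge1$ there is a constant $A_p$ such that the following holds. Let $T\ge K\log^4K$ and*

$$A_p\sqrt T\log^{10}K\le D\le\sqrt{KT}/A_p,$$

*and put $L=\log(\sqrt{KT}/D)$. Then*

$$2p\,(L-\log L)\le\frac{R_p^*(D)^2}{KT}\le2p\,(L+2\log L). \tag{8}$$

*The same holds if $\mathcal C$ is restricted to unit-variance Gaussian arms, or to arms with rewards in $[-1,1]$.*

Taking $p=2$ and $V=D^2$ gives (1). Theorem 1 is deduced from Theorems 2 and 4 at the end of this section.

### 3.1. Lower Bounds

**Theorem 2** *Let $4\le B\le\log K$. If $R_\pi\le B\sqrt{KT}$, then for every $p\ge1$,*

$$D_{\pi,p}\ge c\,\frac{\sqrt{KT}}{B}\,e^{-B^2/(2p)}. \tag{9}$$

*This remains true if $\mathcal C$ is restricted to unit-variance Gaussian arms, or to arms with rewards in $\{-1,1\}$.*

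*Proof.* Work in either restricted class. Under $\mathbb P_0$, let all means be zero, so that $S_T$ has mean zero and variance $T$. Some arm $j$ has $\mathbb E_0\tau_j(T)\le n_0$. Under $\mathbb P_1$, raise its mean to $x=(B+1/B)\theta$. The regret bound gives

$$\mathbb E_1S_T\ge xT-B\sqrt{KT}=\sqrt{KT}/B.$$

In both classes, one play of arm $j$ contributes Kullback–Leibler divergence at most $(x^2+x^4)/2$. The chain rule and (3) therefore give

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le n_0(x^2+x^4)/2\le B^2/2+2.$$

Let $E=\{S_T\le\sqrt{KT}/(2B)\}$. By Chebyshev's inequality, $\mathbb P_0[E]\ge1-4B^2/K$. By data processing,

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\ge\mathbb P_0[E]\log\frac1{\mathbb P_1[E]}-\log2.$$

Since $B\le\ell$ and $K$ is large, $\mathbb P_1[E]\ge e^{-B^2/2-3}$. On $E$ we have $\mathbb E_1S_T-S_T\ge\sqrt{KT}/(2B)$, which proves (9). ∎

The next result shows that making this rare event negligible is not enough. Let UCB$(\beta)$ be the index policy with $I_i(n)=\overline\mu_i(n)+\beta/\sqrt n$, where $\overline\mu_i(n)$ is the mean of the first $n$ rewards of arm $i$.

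**Theorem 3** *There is an absolute constant $c_0>0$ such that, if $T\ge K^2$ and $2\sqrt{\log T}\le\beta\le c_0\sqrt{T/K}$, then UCB$(\beta)$ has $\mathrm{Var}(S_T)\ge cTK^{1/3}$ on some unit-variance Gaussian instance in $\mathcal C$.*

*Proof.* Give arm 1 mean $x$ and the other arms mean zero. Put $H=\beta\theta$ and $t=TK^{-1/3}$. For $0<\lambda\le1$, let

$$\nu(\lambda)=\min\{n\ge1:M_n+\beta\sqrt n<\lambda n\},\qquad f(\lambda)=\mathbb E\nu(\lambda).$$

The function $f$ is continuous and nonincreasing. Since $\beta\sqrt n\le\lambda n/2+\beta^2/(2\lambda)$, (6) gives $\|\nu(\lambda)\|_2\le C\beta^2/\lambda^2$. The event

$$\mathcal G=\{M_n\ge-\tfrac34\beta\sqrt n\text{ for all }n\le T\}$$

has probability at least $1-T^{-1/8}$, and on it $\nu(\lambda)\ge\min\{T,\beta^2/(16\lambda^2)\}$.

For an absolute constant $A$ fixed below, we can therefore choose $\lambda_-<\lambda_+$ in $[cH,CH]\subset(0,1]$ with

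$$(K-1)f(\lambda_-)=T+t,\qquad(K-1)f(\lambda_+)=T-At.$$

We first show that these levels are close. Wald's identity gives $\lambda f(\lambda)=\beta\,\mathbb E\sqrt{\nu}+\mathbb E r$, where the overshoot $r$ lies in $[0,\lambda+|\varepsilon(\nu)|]$. It also gives

$$\mathbb Ee^{\varepsilon(\nu)^2/4}\le\mathbb E\sum_{s\le\nu}e^{\varepsilon(s)^2/4}=\sqrt2\,\mathbb E\nu,$$

so $\mathbb Er\le C\sqrt{\log T}$ at both levels. Hence $\lambda_+f(\lambda_+)-\lambda_-f(\lambda_-)\le C\sqrt{\log T}$. Rearranging and using $T\ge K^2$,

$$\lambda_+-\lambda_-\le C(A+1)Ht/T+CK\sqrt{\log T}/T\le C(A+1)HK^{-1/3}. \tag{10}$$

Let $N_\pm=\sum_{i\ge2}\nu_i(\lambda_\pm)$. Each has variance at most $CT^2/K$, so each is within $t$ of its mean with probability at least $1-CK^{-1/3}$. Consider two values of $x$.

- Let $x_1=\lambda_--\beta/\sqrt t=\lambda_--HK^{-1/3}$. When $N_-\ge T$, Lemma 2 gives $\tau_1(T)\le\nu_1(\beta/\sqrt t)$. Thus $\mathbb E_{x_1}\tau_1(T)\le C_0t$, where $C_0$ does not depend on $A$.
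- Let $x_2=\lambda_+$. If $\mathcal G$ holds for arm 1, its index stays above $\lambda_+$, so $\tau_1(T)\ge T-N_+$. Thus $\mathbb E_{x_2}\tau_1(T)\ge(A-1)t/2=4C_0t$, on choosing $A=8C_0+1$.

Let $m(x)=\mathbb E_xS_T=x\,\mathbb E_x\tau_1(T)$. The Fisher information about $x$ is $\mathbb E_x\tau_1(T)$. The Cramér–Rao inequality gives

$$\mathrm{Var}_x(S_T)\ge\frac{x\,m'(x)^2}{m(x)}=4x\big((\sqrt m)'(x)\big)^2.$$

We have $\sqrt{m(x_2)}-\sqrt{m(x_1)}\ge\sqrt{x_1C_0t}$ and $x_1\ge cH$. By (10), $x_2-x_1\le CHK^{-1/3}$. The mean value theorem now yields an $x$ with $\mathrm{Var}_x(S_T)\ge ctK^{2/3}=cTK^{1/3}$. ∎

### 3.2. A Risk-Averse Learning Algorithm

Given $4\le B\le\ell$, set

$$a=B-\frac6B,\quad h=\frac{a\theta}2,\quad b=\frac a{2\theta},\quad w=\frac1{2h},\quad\gamma=\frac\theta{\ell^2},\quad n_1=n_0\ell^7.$$

The *stabilized index* policy SI$(B)$ draws $b_1,\dots,b_K$ independently and uniformly from $[b,b+w]$. It uses the index

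$$I_i(n)=\overline\mu_i(n)+\frac{b_i}n+v(n),\qquad v(n)=\frac{hn_1}{n\vee n_1}+\gamma\log\Big(1+\frac T{n\vee n_1}\Big), \tag{11}$$

where $n\vee n_1=\max\{n,n_1\}$.

For $n\le n_1$ the bonus is about $b/n+h$. This costs regret $Kb+hT$ and makes the probability of overlooking a good arm about $e^{-2bh}$. The logarithmic term limits how strongly the number of plays of a leading arm reacts to noise. The random $b_i$ prevent many inferior arms from becoming due for a play at the same moment.

**Theorem 4** *Let $4\le B\le\log K$. The policy SI$(B)$ has $R_{\rm SI}\le B\sqrt{KT}$ and, for every $p\ge1$,*

$$D_{{\rm SI},p}\le C_p\Big(\sqrt T\log^{10}K+B^3\sqrt{KT}\,e^{-B^2/(2p)}\Big). \tag{12}$$

The proof uses three lemmas. Write $\delta=e^{-B^2/2}$. From $5/2\le a\le\ell$ and (3),

$$\theta\le h\le\frac{\theta\ell}2,\quad b=hn_0,\quad\ell\le w\le\frac1\theta\le b,\quad w^2\ge\frac\ell2\log T,\quad e^{-2bh}\le e^6\delta. \tag{13}$$

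Let $u(n)=nv(n)$ for real $n\ge0$. This function is concave and nondecreasing with $u(0)=0$, and hence subadditive. It satisfies $u(n)\ge hn$ for $n\le n_1$. For all $n$,

$$u(n)\le2hn,\qquad u(n)\le hn_1+2\theta n/\ell,\qquad2b+u(n)\le2\gamma T. \tag{14}$$

The last bound uses $n\log(1+T/n)\le T$ and $2\ell^{10}\le K$.

**Lemma 3** *Let $Z=\sup_n(\mu_*-I_*(n))_+$ and $\omega_i=\max_{s\le T}|\varepsilon_i(s)|$. Then $\mathbb P[Z>z]\le e^{-2bz}$ for $z>0$, and*

$$T\mu_*-S_T\le K(b+w)+hT+\gamma T\log(1+K)+TZ+\sum_i(2+\omega_i). \tag{15}$$

*Consequently $R_{\rm SI}\le B\sqrt{KT}$.*

*Proof.* The tail bound is (4). Let $k_i=\tau_i(T)-1\ge0$. At its last play, arm $i$ had index at least $\mu_*-Z$. Hence

$$\sum_{s\le k_i}(\mu_*-X_i(s))\le b_i+u(k_i)+k_iZ,$$

which also holds when $k_i=0$. The last play adds at most $2+\omega_i$. Since $u(n)\le hn+\gamma n\log(1+T/n)$, Jensen's inequality gives $\sum_iu(k_i)\le hT+\gamma T\log(1+K)$. Summing over the arms proves (15).

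Now use $\mathbb EZ\le1/(2b)$, $\mathbb E\omega_i\le\sqrt{2\log(2T)}$ and (3) to get

$$R_{\rm SI}\le\sqrt{KT}\,(a+2/a+2/\ell).$$

This is at most $B\sqrt{KT}$, because $a\ge B/2$ and $\ell\ge B$. ∎

We next examine the policy at a fixed level, where the arms are independent. For one arm, define

$$\nu(d,x)=\min\{n\ge1:dn-u(n)-M_n>x\}.$$

For $d\ge\gamma/10$ and $0<x\le2b$, (6) and (14) give

$$\|\nu(d,x)\|_2\le CT. \tag{16}$$

The index of arm $i$ first falls below $\mu_*+z$ after $\nu_i(z)=\nu(\Gamma_i+z,b_i)$ plays. For $z\in[\gamma/10,1]$, put

$$N(z)=\sum_i\nu_i(z),\quad G(z)=\sum_i\Gamma_i\nu_i(z),\quad F(z)=\mathbb EN(z),\quad g(z)=\mathbb EG(z).$$

**Lemma 4** *We have $F(\gamma/10)\ge2T$. If $F(z)\le2T$, then $Y=hN(z)$ and $Y=G(z)$ both satisfy, for all $y>0$ and $q\ge2$,*

$$\mathbb P[|Y-\mathbb EY|>y]\le C_q\Big(\frac{\ell^{10}\sqrt T}y\Big)^q+\frac{C\delta hT}y. \tag{17}$$

*Proof.* Fix an arm, and write $d=\Gamma_i+z\in[\gamma/10,3]$ and $\nu=\nu_i(z)$. Call the arm *light* if $d\ge4\theta/\ell$, and *heavy* otherwise.

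*Light arms.* By (14), $\nu>n$ implies $M_n\ge dn/2-3hn_1$. Thus (6) gives $\|\nu\|_q\le C_qhn_1/d$, and so

$$(d+h)\|\nu\|_q\le C_q\ell^{10}/\theta. \tag{18}$$

*Heavy arms.* Let $m$ be the unique solution of $b/m+v(m)=d$. Since $v(2n_1)\ge h/2>d$, we have $m\ge2n_1$. By (14), $m\le2\gamma T/d\le20T$. For $n_1\le n\le m$,

$$\frac bn+v(n)-d\ge\gamma\int_n^m\frac{T\,\mathrm ds}{s(s+T)}\ge\frac{\gamma(m-n)}{21m}. \tag{19}$$

Let $E=\{\nu\le m/2\}$ be the event that the arm is dropped early. If $\nu\le n_1$, then $M_\nu<-b-(h-d)\nu$. If $n_1<\nu\le m/2$, then $M_\nu<-\gamma\nu/42$ by (19). Since $\gamma^2n_1=\ell^3$, Lemma 1 gives

$$\mathbb P[E]\le e^{-2b(h-d)}+e^{-c\ell^3}\le\min\{C\delta,1/10\}. \tag{20}$$

The bound $C\delta$ uses $2bd\le4$ and $B\le\ell$. The bound $1/10$ uses $2bh\ge25/8$ and $d/h\le4/\ell$.

If $m/2<\nu\le m-y$, then $M_\nu<-\gamma y/42$ by (19). By (5), this has probability at most $e^{-c\gamma^2y^2/m}$.

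For the upper tail, the convex function $dn-b-u(n)$ vanishes at $n=m$, where its slope is at least $\gamma T/(m+T)\ge\gamma/21$. So $\nu>n\ge m$ implies $M_n\ge\gamma(n-m)/21-w$. Since $w\le\sqrt m$ and $\gamma^2m\ge\ell^3$, it follows that

$$\mathbb P[\nu>m+1+s\sqrt m/\gamma]\le e^{-cs}\qquad\text{for }s\ge42.$$

With $U=(\nu-m)\mathbf 1_{E^c}$, these bounds give

$$\nu=m+U-\zeta,\qquad\|U\|_q\le C_q\sqrt m/\gamma,\qquad0\le\zeta\le m\mathbf 1_E. \tag{21}$$

In particular $\mathbb E\nu\ge m/2$. At $z=\gamma/10$ the best arm is heavy and $\log(1+T/m)\le1/10$. Hence $m\ge9T$, which proves the first claim.

*Summation.* If $F(z)\le2T$, the heavy arms satisfy $\sum_im_i\le4T$. The coefficient of $\nu_i(z)$ in $Y$ is at most $d_i+h$, and it is at most $h$ for a heavy arm. By (7), (18) and (21), the centered contributions of the light arms and of the $U_i$ have total $L^q$ norm at most

$$C_q\big(\sqrt K\,\ell^{10}/\theta+h\sqrt T/\gamma\big)\le C_q\ell^{10}\sqrt T.$$

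By (20), the centered contributions of the $\zeta_i$ have total $L^1$ norm at most $C\delta hT$. Markov's inequality applied to the two parts gives (17). ∎

The next lemma says that, as the level moves, each additional expected play costs only $O(h)$, even when some gaps are much larger than $h$.

**Lemma 5** *The functions $F$ and $g$ are absolutely continuous and nonincreasing, and $F(1)\le T/4$. For almost every $z$ with $F(z)\ge T/2$,*

$$|g'(z)|\le Ch\,|F'(z)|. \tag{22}$$

*Proof.* For one arm, write $f(d)=\mathbb E\nu(d,b_i)$, $\nu^0=\nu(d,b)$ and $\nu^1=\nu(d,b+w)$. Let

$$H_n(d)=\max_{1\le k\le n}\{dk-u(k)-M_k\},\qquad\chi(x)=\mathbb P[b_i\ge x].$$

Then $f(d)=1+\sum_{n\ge1}\mathbb E\chi(H_n(d))$. The function $H_n$ is piecewise linear in $d$, with slope equal to a maximizing $k$. We have $b<H_n\le b+w$ exactly when $\nu^0\le n<\nu^1$, and the maximizer then lies between $\nu^0$ and $\nu^1$. The slope of $\chi$ is $-1/w$ on $(b,b+w)$ and zero outside. By Tonelli's theorem and (16), $f$ is absolutely continuous, and almost everywhere

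$$\mathbb E[\nu^0(\nu^1-\nu^0)]\le-wf'(d)\le\mathbb E[\nu^1(\nu^1-\nu^0)]. \tag{23}$$

By subadditivity of $u$, the difference $\nu^1-\nu^0$ is at most the time $\nu(d,w)$ of the walk restarted at $\nu^0$. Since $w\le b$, it follows that $f(d)\le2\mathbb E\nu^0$.

*Far arms.* Let $d\ge C_1h$, where $C_1\ge4$. Then $u(n)\le dn/2$, and (6) gives

$$\|\nu^1\|_2\le C(1+b/d+d^{-2})\le n_0/4,$$

$$\|\nu^1-\nu^0\|_2\le C(1+w/d+d^{-2})\le Cw/d,$$

once the absolute constant $C_1$ is large enough. By (23) and the Cauchy–Schwarz inequality,

$$f(d)\le n_0/4,\qquad d\,|f'(d)|\le Cn_0. \tag{24}$$

At $z=1$ every arm is far, so $F(1)\le T/4$.

*Near arms.* Let $d<C_1h$. Put $k=\lfloor w^2/(4C_1)\rfloor\ge1$, so that $d(k+1)\le w/4$. Let $O=\{|\varepsilon(\nu^0)|\le w/4\}$.

On $O$, the process $dn-u(n)-M_n$ is at most $b+d+w/4$ at time $\nu^0$. It can exceed $b+w$ within the next $k$ steps only if the restarted walk drops below $-w/2$. By (5), this has probability at most $1/2$. Thus

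$$\mathbb E[\nu^0(\nu^1-\nu^0)]\ge\tfrac k2\,\mathbb E[\nu^0\mathbf 1_O].$$

The event $\{\nu^0\ge n\}$ is independent of $\varepsilon(n)$. Hence, by (13) and (16),

$$\mathbb E[\nu^0\mathbf 1_{O^c}]\le2e^{-w^2/32}\sum_nn\,\mathbb P[\nu^0\ge n]\le CT^2e^{-w^2/32}\le\tfrac12.$$

So $\mathbb E[\nu^0\mathbf 1_O]\ge\mathbb E\nu^0/2\ge f(d)/4$. With $w=1/(2h)$, (23) now gives

$$h\,|f'(d)|\ge cf(d). \tag{25}$$

*Summation.* If $F(z)\ge T/2$, the near arms contribute at least $T/4$ to $F(z)$, by (24). Then (25) gives $h|F'(z)|\ge cT$. Since $\Gamma_i\le d_i$, (24) yields

$$|g'(z)|\le C_1h|F'(z)|+CKn_0\le Ch|F'(z)|.\qquad∎$$

*Proof of Theorem 4.* The regret bound is Lemma 3. Write

$$S_T=T\mu_*-G_T+Q_T,\qquad G_T=\sum_i\Gamma_i\tau_i(T).$$

Here $Q_T$ is a sum of $T$ conditionally 1-sub-Gaussian martingale differences, so $\|Q_T\|_p\le C_p\sqrt T$.

By Lemmas 4 and 5, there is a $z_0$ with $F(z_0)=T$. For $0<y\le hT/2$ there are also $z_-<z_0<z_+$ with $F(z_\pm)=T\mp y/h$. By (22), $|g(z_\pm)-g(z_0)|\le Cy$.

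Suppose that the four variables $hN(z_\pm)$ and $G(z_\pm)$ are each within $y$ of their means. Then $N(z_+)\le T\le N(z_-)$, and Lemma 2 gives $G(z_+)\le G_T\le G(z_-)$. Lemma 4 with $q=2p$ therefore shows that

$$\mathbb P[|G_T-g(z_0)|>Cy]\le C_p\Big(\frac{\ell^{10}\sqrt T}y\Big)^{2p}+\frac{C\delta hT}y,\qquad0<y\le\frac{hT}2. \tag{26}$$

Put $\widetilde G=\min\{G_T,6hT\}$ and $\tilde g=\min\{g(z_0),6hT\}$. Then $|\widetilde G-\tilde g|\le\min\{|G_T-g(z_0)|,6hT\}$. We integrate (26), using

$$\int_0^{hT}y^{p-1}\min\{1,\delta hT/y\}\,\mathrm dy\le(hT)^p\,\delta\,(1+\log(1/\delta)).$$

This gives

$$\|\widetilde G-\tilde g\|_p\le C_p\big(\ell^{10}\sqrt T+hT(B^2\delta)^{1/p}\big). \tag{27}$$

It remains to remove the truncation. By (13) and (15),

$$0\le G_T-\widetilde G\le T(Z-h)_++|Q_T|+\sum_i(\omega_i-b/2)_+.$$

Lemma 3 gives $\|T(Z-h)_+\|_p\le C_p(T/b)e^{-2bh/p}\le C_p\sqrt{KT}\,\delta^{1/p}$. By a union bound, the last sum has $L^p$ norm at most $C_pK(Te^{-b^2/8})^{1/p}$. This is at most $C_p$, by $b^2\ge n_0$ and (3).

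Finally, $hT\le B\sqrt{KT}$, and $\|S_T-\mathbb ES_T\|_p\le2\|S_T-s\|_p$ for every constant $s$. Taking $s=T\mu_*-\tilde g$ proves (12). ∎

*Proof of Theorem 1.* Define $B_\pm>0$ by

$$B_-^2=2p(L-\log L),\qquad B_+^2=2p(L+2\log L).$$

For large $A_p$ we have $\log A_p\le L\le\ell/2$. So $K$ is large and both $B_\pm$ lie in $[4,\ell]$.

If $R_\pi\le B_-\sqrt{KT}$, Theorem 2 gives $D_{\pi,p}\ge cDL/B_->D$. This proves the lower bound.

By Theorem 4, SI$(B_+)$ has regret at most $B_+\sqrt{KT}$ and risk at most $C_p(D/A_p+B_+^3L^{-2}D)\le D$. This proves the upper bound.

Each restricted class lies in $\mathcal C$ and contains one of the two families used in Theorem 2, so the same argument applies to it. ∎

## 4. MEAN-VARIANCE OF TOTAL REWARD

For a risk tolerance $\rho>0$, the regret introduced in [3] for the total reward is

$$R^{(2)}_\pi(T)=\mathrm{Var}(S_T)-\rho\,\mathbb ES_T-T\min_i(\sigma_i^2-\rho\mu_i), \tag{28}$$

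where $\sigma_i^2$ is the variance of arm $i$. The frontier determines its minimax value when $\rho$ lies polynomially between $\sqrt{T/K}$ and $\sqrt{KT}$.

**Theorem 5** *Fix $\alpha\in(0,1)$ and let $\rho=K^\alpha\sqrt{T/K}$. As $K\to\infty$, uniformly over $T\ge K\log^4K$,*

$$\inf_\pi\sup_{\mathcal C}R_\pi^{(2)}(T)=(1+o(1))\,\rho\sqrt{2(1-\alpha)KT\log K}. \tag{29}$$

*Proof.* Since $0\le\sigma_i^2\le1$, the quantity (28) lies between $J-T$ and $J$, where

$$J=\mathrm{Var}(S_T)+\rho\,(T\mu_*-\mathbb ES_T).$$

For the upper bound, apply (1) with $V=TK^\alpha=\rho\sqrt{KT}$. This variance is negligible compared with the right side of (29).

For the lower bound, we may assume that $\sup_{\mathcal C}R_\pi^{(2)}(T)\le\rho\sqrt{2KT\log K}$. Both terms of $J$ are nonnegative, so $D_{\pi,2}^2\le TK^{\alpha+o(1)}$. By (1),

$$R_\pi\ge(1-o(1))\sqrt{2(1-\alpha)KT\log K}.$$

The claim follows from $\sup_{\mathcal C}R_\pi^{(2)}(T)\ge\rho R_\pi-T$. ∎

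For example, $\rho=\sqrt T$ is a risk tolerance equal to the standard deviation of $T$ plays of a unit-variance arm. The minimax regret is then $(1+o(1))\rho\sqrt{KT\log K}$, while any policy with $R_\pi=O(\sqrt{KT})$ incurs $\Omega(\rho K\sqrt T)$.

## 5. DISCUSSION

The results concern large $K$ and a known horizon, and we have not optimized the constants or the powers of $\log K$. Theorem 1 does not determine the frontier for variance budgets between $T$ and $CT\log^{20}K$. Theorem 5 does not cover fixed $\rho$ and fixed $K$, so it neither proves nor contradicts the linear lower bound stated in [3].
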